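# Off the Typical Set: Tight Query Complexity of Guided Probability Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deployed diffusion models integrate a *guided* probability-flow ODE, which combines the scores of a conditional and an unconditional distribution. We determine the cost of doing so, up to logarithmic factors, when both distributions are well-conditioned and log-concave and their scores are exact. Sampling the guided law to constant total-variation error takes $\widetilde\Theta(d^{1/3})$ score queries. The lower bound holds for every adaptive randomized algorithm, every guidance weight $w>0$ and every condition number $\kappa>1$. By contrast, unguided sampling at $\kappa=2$ is known to need only $d^{o(1)}$ queries. Stable solvers with fixed coefficients need $\widetilde\Theta(\sqrt d)$ queries, so no schedule or order improves on Euler's method at constant accuracy. We also find the complexity of evaluating the unguided flow map, and show that the factor $\sqrt d$ in the holomorphic width of Becker et al. (2026) is unavoidable. The main tool is a lemma that hides independent bits from exact, adaptively chosen linear measurements of a density.

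## 1 Introduction

The cost of a diffusion sampler is the number of times it evaluates a score. Becker, Kargin, Hassibi, Ozdaglar and Parrilo (2026) study how far this cost can be lowered by choosing the schedule and the solver together. For Gaussian targets they obtain $\Theta(\log\kappa\,\log(\sqrt d/\varepsilon))$. For log-concave targets they prove that trajectories of the probability-flow ODE (PF-ODE) extend to a complex strip of width about $1/\sqrt d$. This gives a solver with $\widetilde O(\sqrt d)$ queries, and they ask whether the factor $\sqrt d$ is needed.

It is not needed for plain sampling at $\kappa=2$ and constant accuracy, where $d^{o(1)}$ first-order queries suffice (OpenAI, 2026). However, the flows integrated in practice, including those in the image experiments of Becker et al., use classifier-free guidance (Ho and Salimans, 2022). A guided trajectory evaluates each score far from the typical set of its own distribution. This leads to the following question:

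> *How many exact score evaluations does a probability flow require once its trajectories leave the typical set, and how much can a better schedule or solver save?*

### 1.1 Contributions

**1. The Query Complexity of Guided Sampling.** Every algorithm that samples the guided law to constant accuracy needs $\Omega(d^{1/3}/\log d)$ exact queries. A randomized midpoint scheme needs $O(d^{1/3})$ (Theorem 3.1).

**2. Optimality of Euler's Method among Fixed Solvers.** A stable solver with predetermined times and coefficients needs $\widetilde\Omega(\sqrt d)$ queries, whatever its order, memory or schedule. Euler's method needs $O(\sqrt d)$ (Theorem 3.2).

**3. The Factor $\sqrt d$ for Flow Maps and Holomorphic Width.** Evaluating the unguided flow map at a given point within distance $\varepsilon$ takes $\widetilde\Theta(\min\{(\sqrt d/\varepsilon)^{2/3},\sqrt d\})$ queries (Theorem 4.1). The collocation solver of Becker et al. is therefore optimal for this task at high accuracy, up to logarithms. No schedule has holomorphic width larger than $O(1/\sqrt d)$ (Theorem 4.2).

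**4. Hiding Bits from Exact Scores.** A smoothed score is analytic, so one exact answer depends on the whole target. Lemma 5.1 shows that, after a random rescaling of the density, few such answers still leave most local features undetermined.

Proofs are given in the Appendix.

### 1.2 Related Work

**Guidance.** The guided flow does not in general sample the tilted density $p^{1+w}q^{-w}$ that motivates it (Bradley and Nakkiran, 2024). Lu et al. (2022) observed that high-order solvers can lose to first-order ones under strong guidance. We know of no earlier dimension-dependent lower bound for guidance between log-concave distributions.

**Lower bounds for sampling.** Liu (2026) and Becker et al. (2026) treat Gaussians with smoothed scores. For general targets with approximate scores, Xun and Price (2026) prove a lower bound of $\widetilde\Omega(\sqrt d)$, which is matched in arXiv:2612.31494. For well-conditioned log-concave targets with exact gradients, Zhou and Suzuki (2026) prove a lower bound of $\exp(\Omega(\log^{1/3}d))$. Our bounds are polynomial even though the scores are exact and both distributions are well-conditioned.

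**Randomized integration.** The optimal rate $n^{-3/2}$ for Lipschitz data, and its proof by bumps with random signs, go back to Bakhvalov (1959); see Heinrich and Milla (2008) for ODEs. Our upper bound uses the randomized midpoint scheme (Kruse and Wu, 2017; Shen and Lee, 2019), which Gupta et al. (2025) applied to diffusion models. Cao et al. (2021) prove its pathwise optimality for Langevin dynamics. Those lower bounds concern local oracles and pathwise error. Here the oracle is analytic, and the sampler only has to match a law.

**Exact oracles.** Lemma 5.1 combines Gaussian conditioning under adaptive measurements (Traub et al., 1988) with maximal-volume submatrices (Goreinov and Tyrtyshnikov, 2001). Masking exact answers by a small random perturbation also appears in optimization (arXiv:2612.25554).

## 2 Preliminaries

### 2.1 Guided Probability Flows

Let $\gamma=\mathcal N(0,I_d)$. Let $\mathsf P_\kappa$ be the class of centered densities $e^{-V}$ with $V\in C^2$ and $I\preceq\nabla^2V\preceq\kappa I$. We use the angle as time:
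$$\alpha=\cos t,\qquad \beta=\sin t,\qquad t\in[0,\pi/2].$$
For $\mu\in\mathsf P_\kappa$, let $\mu_t$ be the density of $\alpha z+\beta y$, where $z\sim\gamma$ and $y\sim\mu$ are independent. Its score and PF-ODE drift are
$$s^\mu_t=\nabla\log\mu_t,\qquad v^\mu_t(x)=\frac\alpha\beta\bigl(x+s_t^\mu(x)\bigr),\qquad v_0^\mu=0 .$$
Given a conditional law $p$, an unconditional law $q$ and a weight $w>0$, the guided flow is
$$\dot X_t=f_t(X_t),\qquad f_t=(1+w)v^p_t-w\,v^q_t,\qquad X_0=z. \tag{1}$$
Write $T_{p,q}(z)=X_{\pi/2}$. The *guided law* $\nu_{p,q}$ is the law of $T_{p,q}(z)$ for $z\sim\gamma$. The unguided flow map is $T_q=T_{q,q}$.

Any other variance-preserving schedule only reparametrizes time. It changes neither these maps nor the information available from the scores.

### 2.2 Problem Setup

Fix $\kappa>1$ and $w>0$. Constants $c,C>0$ depend only on these two numbers unless a subscript says otherwise. The dimension $d$ is sufficiently large.

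**Definition 2.1 (Algorithms).** A query $(t,x)$ to $\mu\in\{p,q\}$ returns the exact score $s_t^\mu(x)$. An $N$-query algorithm, $N\ge1$, is any Borel procedure making at most $N$ queries. It may be adaptive and randomized, and its computation is unrestricted.

Our lower bounds for these algorithms still hold if each query also returns $\mu_t(x)$. At $t=\pi/2$, this stronger oracle is the usual first-order oracle.

The next definition adapts the oblivious score-span class of Becker et al. to two scores.

**Definition 2.2 (Fixed solvers).** An $N$-step *fixed solver* starts from $x^{(0)}=z\sim\gamma$ and outputs $x^{(N)}$. Each $x^{(j)}$ is a predetermined linear combination of the vectors $x^{(i)}$, $s^p_{t_i}(x^{(i)})$ and $s^q_{t_i}(x^{(i)})$ for $i<j$, at predetermined times $t_i$.

For $\Lambda\ge1$, the solver is *$\Lambda$-stable* if the following holds for isotropic Gaussians $p,q\in\mathsf P_\kappa$: adding vectors of norm at most $1$ to the answers moves every iterate by at most $\Lambda$.

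## 3 Guided Sampling

### 3.1 Score-Oracle Complexity

Let $h=\pi/(2n)$ and $t_j=jh$, and let $\tau_j$ be independent and uniform on $[0,1]$. The randomized midpoint scheme is
$$x^{(j+1)}=x^{(j)}+h\,f_{t_j+\tau_jh}\bigl(x^{(j)}+\tau_jh\,f_{t_j}(x^{(j)})\bigr),\qquad 0\le j<n. \tag{2}$$
It uses at most $4n$ queries. Taking all $\tau_j=0$ gives Euler's method.

**Theorem 3.1 (Query complexity of guided sampling).**

1. Let $\varepsilon\in(0,1)$. If an $N$-query algorithm has output law within total variation $\varepsilon$ of $\nu_{p,q}$ for all $p,q\in\mathsf P_\kappa$, then
$$N\ge c_\varepsilon\,\frac{d^{1/3}}{\log d}.$$
2. For $n\ge C$ and all $p,q\in\mathsf P_\kappa$, the output law $\hat\nu$ of (2) satisfies $\mathrm{KL}(\hat\nu\,\|\,\nu_{p,q})\le Cd/n^3$. Hence $O(d^{1/3}\varepsilon^{-2/3})$ queries suffice.

In the hard instances, $p$ is a known Gaussian. The ratio $p/q$ is bounded and log-concave, so $p$ is $q$ conditioned on an event with log-concave likelihood. Both modes are at the origin. For $\kappa=2$, the lower bound therefore holds under the same promise and oracle for which OpenAI (2026) samples a single target to error $1/10$ with $d^{o(1)}$ queries.

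### 3.2 Fixed Solvers

**Theorem 3.2 (Optimality of Euler's method).** Every $\Lambda$-stable fixed solver with
$$1\le N\le c\sqrt{d/\log(d\Lambda)}$$
has total-variation error at least $1/3$ for some $p,q\in\mathsf P_\kappa$. Euler's method with $n\ge C$ steps is $C\log n$-stable and satisfies $\mathrm{KL}(\hat\nu\,\|\,\nu_{p,q})\le Cd/n^2$.

Randomizing the query times thus lowers the exponent from $1/2$ to $1/3$. Raising the order does not lower it, as long as $\Lambda$ is polynomial in $d$.

## 4 Flow Maps and Holomorphic Width

### 4.1 Evaluating the Flow Map

Consider the task of computing $T_q(z)$ within distance $\varepsilon$, for a given $z$ with $|z|\le\sqrt d$ and any $q\in\mathsf P_\kappa$. Let $N_{\rm det}$ be its deterministic query complexity. Let $N_{\rm rand}$ be its randomized query complexity with success probability $2/3$.

**Theorem 4.1 (Query complexity of the flow map).** For $0<\varepsilon\le\sqrt d$,
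$$\frac c{\log d}\min\Bigl\{\Bigl(\frac{\sqrt d}\varepsilon\Bigr)^{2/3},\sqrt{\frac d{\log d}}\Bigr\}\le N_{\rm rand}\le C\min\Bigl\{\Bigl(\frac{\sqrt d}\varepsilon\Bigr)^{2/3},\sqrt d\,\log^3\frac{2d}\varepsilon\Bigr\}.$$
The same bounds hold for $N_{\rm det}$ with the exponent $2/3$ replaced by $1$.

### 4.2 Holomorphic Width under Any Schedule

Take a variance-preserving schedule $(\alpha_s,\beta_s)_{s\in[0,1]}$ and a smoothing level $\tilde\sigma$. Follow the unguided flow with signal coefficient $\sqrt{1-\tilde\sigma^2}\,\beta_s$.

Becker et al. define $\omega_\star(\kappa,d,B,\tilde\sigma)$ as the supremum of those $\omega$ for which some schedule makes every trajectory holomorphic on $|\operatorname{Im}s|<\omega$, for all targets in $\mathsf P_\kappa$ and all $|z|\le B$. Using their elliptic schedule, they prove
$$\omega_\star\gtrsim\bigl[(\sqrt d+\sqrt{B^2+d\log\kappa})\log(4/\tilde\sigma)\bigr]^{-1}.$$

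**Theorem 4.2 (Upper bound on the width).** If $\tilde\sigma^2\le1/2$ and $B\ge6$, then $\omega_\star(\kappa,d,B,\tilde\sigma)\le C/B$.

For $B\asymp\sqrt d$ and fixed $\kappa,\tilde\sigma$, this gives $\omega_\star=\Theta(d^{-1/2})$, and the elliptic schedule attains this order.

## 5 Hiding Bits from Exact Scores

**Motivation.** A score evaluation inspects the target near a sphere whose radius is fixed, up to $O(1)$, by the query. Along a guided trajectory this radius sweeps an interval of length about $\sqrt d$.

Cut the interval into $M$ shells of thickness $\Delta\asymp\sqrt d/M$. The curvature bound lets each shell exert a sideways force of order $\Delta$, with a random sign, for a time of order $1/M$. The total displacement is of order $\sqrt d/M^{3/2}$. It exceeds the spread of a coordinate of the guided law when $M\ll d^{1/3}$.

The difficulty is that every exact answer depends on all the shells, and an algorithm may cancel leading terms to expose distant ones. We therefore grant it arbitrary linear measurements of the density. To defeat them, we multiply the density in each shell by an independent random factor $e^{g_i}$ and add a small jitter.

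### 5.1 Exact Linear Measurements

Partition $K\ge M\ge2$ coordinates into $M$ *windows*, and mark some coordinates as *core*. Let $g$ be uniform on $\{1,\dots,G\}^M$, let $\theta$ be uniform on $\{\pm1\}^M$, and let $\xi\sim\mathcal N(0,I_K)$, all independent. For $k$ in window $i$, set
$$u_k=D_k(g_i,\theta_i)\,(1+\delta\xi_k),\qquad D_k>0. \tag{3}$$
On core coordinates we assume $D_k=e^{g_i}d_k(\theta_i)$. On the others we assume that $D_k$ does not depend on $\theta_i$.

**Lemma 5.1 (Exact measurements leave a large subcube).** Let $0<\delta\le1/K$ and $\varrho=\delta K^{-10}$. Suppose that
$$G\ge6\bigl(1+\log(1/\varrho)\bigr),\qquad n\log_2(8GK^2/\delta)\le M/8 .$$
Let a deterministic algorithm observe the values $y\in\mathbb R^n$ of $n$ adaptively chosen linear functionals of $u$. Then each pair $(y,g)$ determines a partition of $\{\pm1\}^M$ into subcubes with the following property. With probability at least $1-K^{-1}-2^{-M/8}$, we have $|\xi|\le K$, and the subcube $Q$ containing $\theta$ satisfies:

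- (a) $Q$ has dimension at least $M/2$.
- (b) Given $(y,g)$, the posterior probabilities of any two points of $Q$ differ by a factor of at most $2$.
- (c) Every $\theta'\in Q$ produces the same answers $y$, with the same $g$ and some $\xi'$ with $|\xi'|\le2K$.

### 5.2 A Hidden Displacement

We treat two settings together.

- **Guided:** $T=T_{p,q}$ with $p=\mathcal N(0,\kappa^{-1}I)$, and $z_*=\sqrt d\,e_2$.
- **Unguided:** $T=T_q$, and $z_*=\frac12\sqrt d\,e_2$.

Let $H(q)$ be the first coordinate of $T(z_*)$.

**Proposition 5.2 (Estimating the displacement).** For each $\tau>0$ there is $c_\tau>0$ such that the following holds in either setting. Let $M$ be an integer with $M\le c_\tau\sqrt{d/\log d}$, and let $1\le N\le c_\tau M/\log d$.

1. There is a distribution over targets $q\in\mathsf P_\kappa$, each invariant under orthogonal maps fixing $e_1$, under which every $N$-query estimator satisfies
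$$\mathbb P\bigl(|\hat H-H(q)|\le c_\tau\sqrt d\,M^{-3/2}\bigr)\le\tau.$$
2. Every deterministic $N$-query estimator errs by more than $c_\tau\sqrt d/M$ on some $q\in\mathsf P_\kappa$.

## 6 Discussion

For well-conditioned log-concave distributions at constant accuracy, the optimal dimension exponent is $0$ for plain sampling, $1/3$ for guided sampling, and $1/2$ for guided sampling with stable fixed solvers. The $\sqrt d$ of Becker et al. is necessary for their width and for the flow-map problem that their solver addresses. We do not claim that it is necessary for unguided sampling in law.

Logarithmic gaps remain, and we have not determined the dependence on $\kappa$ or $w$. The dependence on $\varepsilon$ is tight in Theorem 4.1 but may be improvable in Theorem 3.1. The bounds are worst-case, and we have not tested whether trained networks behave like our hard instances.

## 7 AI Usage

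This paper was produced by an AI system. Its proofs have not been checked by a referee or a proof assistant.

## References

- N. S. Bakhvalov (1959). On the approximate calculation of multiple integrals. English translation in *J. Complexity* 31 (2015).
- D. Bakry, I. Gentil, M. Ledoux (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.
- C. Becker, T. Kargin, K. Hassibi, A. Ozdaglar, P. A. Parrilo (2026). Elliptic sampling: optimal interpolant schedules for Gaussians and beyond. arXiv:2611.18542.
- A. Bradley, P. Nakkiran (2024). Classifier-free guidance is a predictor-corrector. arXiv:2408.09000.
- Y. Cao, J. Lu, L. Wang (2021). Complexity of randomized algorithms for underdamped Langevin dynamics. *Commun. Math. Sci.* 19.
- P. Erdős (1945). On a lemma of Littlewood and Offord. *Bull. Amer. Math. Soc.* 51.
- S. Goreinov, E. Tyrtyshnikov (2001). The maximal-volume concept in approximation by low-rank matrices. *Contemp. Math.* 280.
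- S. Gupta, L. Cai, S. Chen (2025). Faster diffusion sampling with randomized midpoints: sequential and parallel. *ICLR*.
- S. Heinrich, B. Milla (2008). The randomized complexity of initial value problems. *J. Complexity* 24.
- J. Ho, T. Salimans (2022). Classifier-free diffusion guidance. arXiv:2207.12598.
- R. Kruse, Y. Wu (2017). Error analysis of randomized Runge–Kutta methods for differential equations with time-irregular coefficients. *Comput. Methods Appl. Math.* 17.
- J. Liu (2026). Smoothed score queries and the complexity of sampling. arXiv:2605.27769.
- C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, J. Zhu (2022). DPM-Solver++: fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095.
- OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, github.com/openai/math.
- R. Shen, Y. T. Lee (2019). The randomized midpoint method for log-concave sampling. *NeurIPS*.
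- J. Traub, G. Wasilkowski, H. Woźniakowski (1988). *Information-Based Complexity*. Academic Press.
- Z. Xun, E. Price (2026). Query lower bounds for diffusion sampling. arXiv:2604.10857.
- H. Zhou, T. Suzuki (2026). Towards the query complexity of sampling under strong log-concavity and log-Sobolev inequalities. arXiv:2611.05813.
- Optimal oracle complexity of superfast convex methods (2026). arXiv:2612.25554.
- Settling the query complexity of diffusion model sampling (2026). arXiv:2612.31494.

# Appendix

## A Organization

Appendix B proves Lemma 5.1. Appendix C constructs the hard targets, and Appendix D derives the lower bounds. Appendix E proves the upper bounds, and Appendix F proves Theorem 4.2. Appendices C and D share notation; the others introduce their own.

We use three standard facts about a $1$-strongly log-concave law $P$ (Bakry et al., 2014):

- *Poincaré:* $\operatorname{Var}_PF\le\mathbb E_P|\nabla F|^2$.
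- *Concentration:* $P(|F-\mathbb E_PF|>r)\le2e^{-r^2/2}$ for $1$-Lipschitz $F$.
- *Transport:* $W_2(P',P)\le\|\nabla\log(dP'/dP)\|_{L^2(P')}$.

## B Exact Linear Measurements

*Proof of Lemma 5.1.* Let $A=A(y)$ be the $n\times K$ matrix of functionals chosen when the answers are $y$. Its $j$-th row depends only on $y_1,\dots,y_{j-1}$. We may assume that the rows are always independent, since a redundant measurement can be replaced by a new one.

If $u\sim\mathcal N(m,\Sigma)$ with $\Sigma\succ0$, then $y$ has density
$$\mathcal N\bigl(y;\,A(y)m,\ A(y)\Sigma A(y)^\top\bigr). \tag{4}$$
Indeed, by induction the law of $u$ given the first $j$ answers is the Gaussian conditioned on those $j$ linear equations. Each answer thus has the same conditional density as if the rows had been fixed in advance.

**The partition.** Fix $(y,g,\theta)$ and let $D=\operatorname{diag}(D_k)$. Let $S$ be the lexicographically first set of $n$ columns maximizing $|\det(AD)_S|$. Put
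$$W=(AD)_S^{-1},\qquad B=WAD.$$
Then $B_S=I$, and every $n\times n$ minor of $B$ has modulus at most $1$. By Cramer's rule, so does every entry.

Write $A_k$ for column $k$ of $A$. Call window $i$ *free* if
$$\|WA_k\|_\infty\,D_k(g_i,\pm1)\le\varrho$$
for both signs and for every core $k$ in the window. Let $Q$ consist of all $\theta'$ that agree with $\theta$ outside the free windows.

For $\theta'\in Q$, define $D'$ accordingly and put $B'=WAD'$. The matrices $B$ and $B'$ differ only in core columns of free windows. We call these columns *light*. In both matrices their entries have modulus at most $\varrho$, so none of them lies in $S$.

Consider a minor of either matrix with $j\ge1$ light columns. Expanding those columns in the columns of $B_S=I$ bounds it by $(n\varrho)^j<1$. The maximizing column sets are therefore the same for $\theta$ and $\theta'$. So are $S$, $W$ and the free windows. Hence the sets $Q$ partition the cube.

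**Proof of (b) and (c).** By (4), the likelihood of $(g,\theta)$ is
$$\ell(y\mid g,\theta)=|\det W|\;\mathcal N\bigl(Wy;\,B\mathbf 1,\ \delta^2BB^\top\bigr).$$
Put $x=(Wy-B\mathbf 1)/\delta$, and call $(y,g,\theta)$ *typical* if $|x|\le K^2$. We have $x=B\xi$ and $\|B\|\le K$. So the triple is typical whenever $|\xi|\le K$, an event of probability at least $1-1/K$.

For a typical triple and $\theta'\in Q$, define $x'$ using $B'$. Since $\|B-B'\|\le K\varrho$,
$$|x-x'|\le K^{-8},\qquad\|BB^\top-B'B'^\top\|\le2K^{-9}.$$
Also $BB^\top\succeq I$ and $B'B'^\top\succeq I$. The two Gaussian quadratic forms thus differ by at most $2K^{-5}+3K^{-6}$, and the two log-determinants by at most $2K^{-8}$. The likelihoods agree within a factor $e^{0.1}$, which proves (b).

For (c), obtain $\xi'$ by adding $(B-B')(\mathbf 1+\delta\xi)/\delta$ to the coordinates of $\xi$ in $S$. This correction has norm at most $1$, and it gives $B'(\mathbf 1+\delta\xi')=B(\mathbf 1+\delta\xi)$. The new vector $u'$ satisfies $A(y)u'=y$, so the algorithm receives the same answers.

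**Proof of (a).** A *label* is a set $S$ of $n$ coordinates together with a possible value of $D_k$ for each $k\in S$. There are at most $(2GK)^n$ labels. For each label, put $W(y)=(A(y)_SD_S)^{-1}$ and
$$\ell_0(y)=|\det W(y)|\;\mathcal N\bigl(W(y)y;\,0,\ 4K^2I\bigr),$$
with $\ell_0(y)=0$ if the inverse does not exist. Apply (4) with mean $0$ and covariance $4K^2D_S^2\oplus\epsilon I$, and let $\epsilon\downarrow0$. Fatou's lemma gives $\int\ell_0\le1$.

A typical triple has $\|Wy\|_\infty\le K+\delta K^2\le2K$. For its own label, therefore,
$$\ell(y\mid g,\theta)\le|\det W|\,(2\pi)^{-n/2}\delta^{-n}\le(4K/\delta)^n\,\ell_0(y). \tag{5}$$

Now fix $y$ and a label, and hence $A$ and $W$. Draw $(g,\theta)$ from the prior, and put
$$r_i(\pm1)=\max_{k\text{ core in window }i}d_k(\pm1)\|WA_k\|_\infty ,$$
with an empty maximum equal to $0$. Define $Z_i=0$ if $e^{g_i}r_i(\theta_i)>1$. Otherwise let $Z_i=1$ if window $i$ is free for this $W$, and $Z_i=2$ if it is not. The $Z_i$ are independent.

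Condition on $g_i$ and write $b_i=e^{g_i}\max_\pm r_i(\pm1)$. There are three cases.

- If $b_i\le\varrho$, then $Z_i=1$.
- If $b_i>1$, at least one sign gives $Z_i=0$, so the conditional mean is at most $1$.
- If $\varrho<b_i\le1$, then $Z_i=2$. This happens for at most $1+\log(1/\varrho)$ values of $g_i$.

Thus $\mathbb EZ_i\le7/6\le2^{1/4}$.

Suppose the fixed label is the label of $(y,g,\theta)$. Then all entries of $B$ have modulus at most $1$, so no $Z_i$ vanishes. If in addition fewer than $M/2$ windows are free, then $\prod_iZ_i\ge2^{M/2}$. By Markov's inequality, this has prior probability at most $2^{-M/4}$.

Use (5), integrate over $y$ and sum over labels. The probability that the triple is typical and (a) fails is at most
$$(8GK^2/\delta)^n\,2^{-M/4}\le2^{-M/8}.\qquad\blacksquare$$

## C The Hard Family

### C.1 The Gaussian Background

Put $\lambda=(1+\kappa)/2$, $\gamma_\lambda=\mathcal N(0,\lambda^{-1}I)$ and $\sigma_\lambda^2=\alpha^2+\beta^2/\lambda$. Define $\sigma_\kappa$ in the same way. For the target $\gamma_\lambda$, the posterior of $y$ given $\alpha z+\beta y=x$ is $\mathcal N(k_tx,\varsigma_t^2I)$, where
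$$k_t=\frac\beta{\lambda\sigma_\lambda^2}\le1,\qquad\varsigma_t^2=\frac{\alpha^2}{\lambda\sigma_\lambda^2}\le1 .$$
Its root-mean-square radius $R_t(x)=(k_t^2|x|^2+\varsigma_t^2d)^{1/2}$ is $1$-Lipschitz in $x$.

For $q\propto\gamma_\lambda e^\Phi$, the posterior is this Gaussian reweighted by $e^\Phi$. Let $\Gamma^\Phi_t(x)$ be the posterior mean of $\nabla\Phi$. Then
$$s^q_t=s_t^{\gamma_\lambda}+k_t\Gamma_t^\Phi. \tag{6}$$
The trajectory from $z_*$ can therefore be written as $X_t=a(t)(z_*+Y_t)$, where
$$\dot Y_t=m(t)\,\Gamma^\Phi_t\bigl(a(t)(z_*+Y_t)\bigr),\qquad Y_0=0. \tag{7}$$
The coefficients, and the ratio $r=a|z_*|/(\sigma_\lambda\sqrt d)$, are as follows.

| Setting | $a$ | $m$ | $r$ |
|---|---|---|---|
| Guided | $\sigma_\kappa^{1+w}\sigma_\lambda^{-w}$ | $-w\alpha/(\lambda\sigma_\lambda^2a)$ | $(\sigma_\kappa/\sigma_\lambda)^{1+w}$ |
| Unguided | $\sigma_\lambda$ | $\alpha/(\lambda\sigma_\lambda^2a)$ | $1/2$ |

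Substitution gives $R_t(a(t)z_*)=\rho(t)\sqrt d$, with
$$\lambda\rho(t)^2=1-\bigl(1-r(t)^2\bigr)\frac{\beta^2}{\lambda\alpha^2+\beta^2}.$$
In both settings $r$ is nonincreasing, and $0<r<1$ for $t>0$. So $\rho'<0$ on $(0,\pi/2)$.

Write $[\rho_-,\rho_+]=\rho([\pi/6,\pi/3])$, so that $0<\rho_-<\rho_+<\lambda^{-1/2}$. On $[\pi/6,\pi/3]$, both $|\rho'|$ and $|m|$ lie in $[c,C]$, and $m$ has constant sign.

### C.2 The Targets

Tile $[\rho_-\sqrt d,\rho_+\sqrt d]$ by $M$ windows of length $8\Delta$, with centers $\bar R_i$. Thus $\Delta\asymp\sqrt d/M$.

Let $\eta>0$ be a small constant, on which $c$ and $C$ do not depend. We assume that $M\ge C$ and $\eta\Delta^2\ge C\log d$. Both follow from the hypotheses of Proposition 5.2 once $c_\tau$ is small in terms of $\eta$.

Fix smooth functions $\varphi,\psi:\mathbb R\to[0,1]$. Let $\varphi=1$ on $[-2,2]$ with support in $[-3,3]$, and let $\psi=1$ on $[-1,1]$ with support in $[-2,2]$. For $0\le g_i\le G=\lfloor\eta\Delta^2\rfloor$, put
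$$\Phi_i^\pm(y)=g_i\,\varphi\Bigl(\frac{|y|-\bar R_i}\Delta\Bigr)\pm\eta\Delta^2\,\psi\Bigl(\frac{|y|-\bar R_i}\Delta\Bigr)\tanh\frac{y_1}\Delta,\qquad\Phi=\sum_i\Phi_i^{\theta_i}.$$
The supports are disjoint and lie in $\{|y|\ge\rho_-\sqrt d\}$. Hence $|\Phi|\le2\eta\Delta^2$, and for a constant $C_0$,
$$|\nabla\Phi|\le\tfrac12C_0\eta\Delta,\qquad\|\nabla^2\Phi\|\le\tfrac12C_0\eta.$$
Call a $C^2$ function *admissible* if it satisfies these two derivative bounds without the factor $\frac12$. For small $\eta$, an admissible perturbation of $\gamma_\lambda$ has curvature strictly between $1$ and $\kappa$. Its posteriors are then $1$-strongly log-concave.

**Making the density affine in a finite vector.** Write $\Phi(y)=F(|y|,y_1)$ and put $\iota=d^{-4}$. For $k\in\iota\mathbb Z^2$, let $B_k(y)$ be the tensor-product cubic B-spline of mesh $\iota$ centered at $k$, evaluated at $(|y|,y_1)$.

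Use the $K\asymp d^9$ nodes in $[\rho_-\sqrt d,\rho_+\sqrt d]\times[-\sqrt d,\sqrt d]$. Assign them to windows by their first coordinate. Call a node core if that coordinate is within $2\Delta$ of the window's center. Set
$$D_k=e^{F(k)},\qquad\delta=\frac1{Kd^{11}},\qquad P_u=1+\sum_k(u_k-1)B_k,$$
with $u$ as in (3). The $D_k$ have the structure required by Lemma 5.1. Its condition on $G$ holds, and $\log(8GK^2/\delta)=O(\log d)$.

When $\xi=0$, $P_u$ is the spline whose coefficients are the values of $e^F$ at the nodes. Its partial derivatives of order at most two are convex combinations of the corresponding difference quotients of $e^F$ at nodes within distance $O(\iota)$. The derivatives of $e^F$ of order at most three are bounded by $Cd^{3/2}e^F$. So the spline and its first two derivatives differ from those of $e^F$ by at most $Cd^{-5/2}e^F$.

If $|\xi|\le2K$, the jitter adds at most $C\delta K\iota^{-2}e^F=Cd^{-3}e^F$ to these errors. Differentiating the factor $e^{-\Phi}$ twice costs at most $Cd$. Therefore
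$$\|P_ue^{-\Phi}-1\|_{C^2}\le Cd^{-3/2},$$
where Hessians are measured in operator norm.

**Centering.** Let $\Psi(y)=y_1\zeta(|y|/\sqrt d)$. Here $\zeta$ is a fixed nonnegative smooth bump, compactly supported in $(\rho_+,\infty)$ and equal to $1$ near $\lambda^{-1/2}$. Define
$$q^u\propto\gamma_\lambda\cdot\bigl(P_u-L(u)\Psi\bigr),\qquad L(u)=\frac{\mathbb E_{\gamma_\lambda}[y_1P_u]}{\mathbb E_{\gamma_\lambda}[y_1\Psi]}. \tag{8}$$
The unnormalized density is affine in $u$ and invariant under orthogonal maps fixing $e_1$. Its mean is zero.

The denominator of $L$ is at least $c$. If $|\xi|\le2K$, then $P_u-1$ is bounded by $Ce^{\eta d}$ and is supported on a set of $\gamma_\lambda$-mass at most $e^{-cd}$. For small $\eta$, it follows that $L(u)$ is exponentially small in $d$.

Thus, whenever $|\xi|\le2K$,
$$q^u\propto\gamma_\lambda e^{\Phi^u},\qquad\|\Phi^u-\Phi\|_{C^2}\le1/d .$$
In particular $\Phi^u$ is admissible and $q^u\in\mathsf P_\kappa$. Since $\Phi^u$ vanishes near $0$, the mode is at the origin.

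### C.3 The Response of the Flow

**Lemma C.1 (Posterior estimates).** Let $\Phi$ and $\Phi'$ be any admissible functions.

1. $\Gamma^\Phi_t$ is bounded by $C_0\eta\Delta$ and is $C\eta$-Lipschitz.
2. $|\Gamma_t^\Phi(x)-\Gamma_t^{\Phi'}(x)|\le C\|\nabla\Phi-\nabla\Phi'\|_{L^2}$, with the norm taken under the $\Phi$-posterior at $(t,x)$.
3. With posterior probability at least $1-4e^{-\Delta^2/128}$,
$$\bigl||y|-R_t(x)\bigr|\le\Delta/4\quad\text{and}\quad|y_1-k_tx_1|\le\Delta/4.$$

*Proof.* At $t=\pi/2$ the posterior is a point mass and the claims are immediate. Otherwise $\nabla\Gamma^\Phi_t=k_t(\mathbb E\nabla^2\Phi+\operatorname{Cov}\nabla\Phi)$, and the Poincaré inequality gives part 1.

By the transport inequality, the two posteriors are within $W_2$-distance $\|\nabla\Phi-\nabla\Phi'\|_{L^2}$. Since $\nabla\Phi'$ is Lipschitz, this gives part 2.

Under the Gaussian posterior, $\operatorname{Var}|y|\le1$, so $\mathbb E|y|$ is within $1$ of $R_t(x)$. Reweighting by $e^\Phi$ moves the posterior by at most $C_0\eta\Delta$ in $W_2$. Since $1+C_0\eta\Delta\le\Delta/8$, concentration gives part 3. ∎

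Call $\{a(t)(z_*+Y):|Y|\le C_0\eta\Delta\int|m|\}$ the *tube* at time $t$. Every trajectory of (7) with an admissible perturbation stays in the tube. For small $\eta$ and $x$ in the tube, part 3 gives
$$\bigl||y|-\rho(t)\sqrt d\bigr|\le\Delta/2,\qquad|y_1|\le\Delta/2 \tag{9}$$
with posterior probability at least $1-d^{-4}$.

Let $J_i=\{t:|\rho(t)\sqrt d-\bar R_i|\le4\Delta\}$. These intervals tile $[\pi/6,\pi/3]$ and have lengths of order $1/M$. Write $\Gamma^{i,\pm}=\Gamma^{\Phi_i^\pm}$.

For $t\in J_i$, the event (9) avoids the supports of all other windows. For $t$ outside all the $J_i$, it avoids every support. By part 2, on the tube,
$$\Gamma^{\Phi^u}_t=\Gamma_t^{i,\theta_i}+O(1/d)\quad(t\in J_i),\qquad\Gamma_t^{\Phi^u}=O(1/d)\quad\bigl(t\notin\textstyle\bigcup_iJ_i\bigr). \tag{10}$$

Next,
$$\partial_1\Phi_i^\pm=\pm\eta\Delta\,\psi\,\operatorname{sech}^2(y_1/\Delta)+O\bigl(\eta\Delta|y_1|/\sqrt d\bigr),$$
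and both terms vanish outside the window. By (9), the last term has posterior mean $O(\eta\Delta/M)$.

The first term always has the indicated sign. When $|\rho(t)\sqrt d-\bar R_i|\le\Delta/2$, its posterior mean has modulus at least $\eta\Delta/2$, again by (9). These times form an interval of length at least $c/M$. Since $M\ge C$, every curve $x(t)$ in the tube satisfies
$$\pm\int_{J_i}|m(t)|\;e_1\cdot\Gamma_t^{i,\pm}(x(t))\,dt\ \ge\ c\eta\Delta/M. \tag{11}$$

**Lemma C.2 (The displacement is nearly linear in the signs).** There are quantities $\bar H(g)$, $h_i(g)$ and $S^*(g,\theta)$ with
$$|h_i|\ge c\eta\Delta/M,\qquad S^*\le C\eta\Delta,\qquad\mathbb E_\theta S^*\le C\eta\Delta/\sqrt M,$$
such that, whenever $|\xi|\le2K$,
$$\Bigl|H(q^u)-\bar H-\sum_ih_i\theta_i\Bigr|\le C\eta S^*+C/d .$$

*Proof.* On $J_i$, put $\bar\Gamma=\frac12(\Gamma^{i,+}+\Gamma^{i,-})$ and $\tilde\Gamma=\frac12(\Gamma^{i,+}-\Gamma^{i,-})$. Set both to zero at other times. Let $\bar Y$ solve (7) with $\bar\Gamma$ in place of $\Gamma^\Phi$. It depends only on $g$, and its trajectory stays in the tube. Define
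$$S(t)=\sum_i\theta_i\int_{J_i\cap[0,t]}m(s)\,\tilde\Gamma_s\bigl(a(s)(z_*+\bar Y_s)\bigr)\,ds,\qquad S^*=\sup_t|S(t)|.$$
Each integral has norm at most $C\eta\Delta/M$. This gives the first bound on $S^*$, and Doob's inequality gives the second.

By (10) and part 1 of Lemma C.1,
$$|Y_t-\bar Y_t-S(t)|\le C\eta\int_0^t|Y_s-\bar Y_s|\,ds+C/d.$$
Gronwall's inequality bounds the right side by $C\eta S^*+C/d$. Take first coordinates at $t=\pi/2$ and multiply by $a(\pi/2)$. The lower bound on $|h_i|$ follows from (11). ∎

## D Proofs of the Lower Bounds

*Proof of Proposition 5.2.* By symmetry, $\nabla q^u_t(x)$ lies in the span of $e_1$ and $x$. A query is therefore answered by three affine functionals of $u$: the unnormalized density and two of its directional derivatives. One further functional gives the normalizing constant.

So $N$ queries are simulated by $n=3N+1$ linear measurements. We extend the simulation arbitrarily when $u$ does not define a valid target. Lemma 5.1 applies because $N\le c_\tau M/\log d$.

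For part 1, fix the algorithm's random seed. Its estimate $\hat H$ is then a function of the answers. We use the Littlewood–Offord inequality of Erdős (1945). For $m$ independent uniform signs and weights of modulus at least $b$, the weighted sum lies in a given interval of length $2x$ with probability at most $C(1+x/b)/\sqrt m$.

Take $x=2\eta^{3/2}\Delta/\sqrt M$. Condition on the answers and on $g$, and apply this inequality on each subcube satisfying (a) and (b). This gives
$$\mathbb P\Bigl(\bigl|\hat H-\bar H-\textstyle\sum_ih_i\theta_i\bigr|\le x\Bigr)\le C\sqrt\eta+CM^{-1/2}+K^{-1}+2^{-M/8}.$$
By Markov's inequality, the error bound in Lemma C.2 exceeds $x/2$ with probability at most $C\sqrt\eta$. Here $C/d$ is negligible, because $\Delta/\sqrt M\ge cd^{-1/4}$.

Take as prior the law of $q^u$ conditioned on $|\xi|\le2K$, and average over the seed. Since $M\ge\log d/c_\tau$,
$$\mathbb P\bigl(|\hat H-H|\le x/2\bigr)\le C\sqrt\eta+o(1).$$
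Choose $\eta$ small in terms of $\tau$, and recall that $\Delta\asymp\sqrt d/M$.

For part 2, take any outcome satisfying (a) and (c). In its subcube, choose the two points that maximize and minimize $\sum_ih_i\theta_i$. By (c), they give two targets in $\mathsf P_\kappa$ with identical answers. By Lemma C.2, the two values of $H$ differ by at least $c\eta\Delta-C\eta^2\Delta-C/d$. For small $\eta$, this is at least a constant multiple of $\eta\sqrt d/M$. ∎

*Proof of Theorem 3.1, part 1.* Use the guided setting. The map $T$ is $C$-Lipschitz by Lemma E.1 below, and it commutes with orthogonal maps fixing $e_1$. Rotating $z=(z_1,z')$ to $z_1e_1+|z'|e_2$ gives
$$\mathbb E_{z\sim\gamma}\bigl(T(z)_1-H(q)\bigr)^2\le C\,\mathbb E\bigl[z_1^2+(|z'|-\sqrt d)^2\bigr]\le C. \tag{12}$$
By Chebyshev's inequality, a sampler with total-variation error at most $\varepsilon$ has first coordinate within $C_\varepsilon$ of $H(q)$ with probability at least $(1-\varepsilon)/2$.

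Apply Proposition 5.2 with $\tau=(1-\varepsilon)/4$. Take $M$ to be a small enough multiple of $d^{1/3}$ that $c_\tau\sqrt d\,M^{-3/2}\ge C_\varepsilon$. It follows that $N>c_\tau M/\log d$. ∎

*Proof of the lower bounds in Theorem 4.1.* Use the unguided setting with $\tau=1/2$. For $N_{\rm rand}$, apply part 1 of Proposition 5.2 with
$$M=\bigl\lfloor c\min\{(\sqrt d/\varepsilon)^{2/3},\sqrt{d/\log d}\}\bigr\rfloor.$$
For $N_{\rm det}$, apply part 2 with the exponent $2/3$ replaced by $1$. If $c_\tau M/\log d<1$, the claim follows from $N\ge1$. ∎

*Proof of the lower bound in Theorem 3.2.* Use the guided setting. Take $M=\lfloor c_1\sqrt{d/\log(d\Lambda)}\rfloor$ with $c_1$ small. Take the constant in the theorem much smaller than $c_1$, so that $M\ge\max\{4N,C\}$.

On the pair $(p,\gamma_\lambda)$, the iterates are $b_jz$ for fixed scalars $b_j$. Call a window *visited* if it contains one of the radii $R_{t_j}(b_jz_*)$, $j<N$. At least $M/2$ windows are unvisited.

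Let $\Phi$ be the sum of $\Phi_i^+$ over the unvisited windows, with $g_i=0$. Define $q$ by (8) with $e^\Phi$ in place of $P_u$. The centering changes $\Phi$ by at most $e^{-cd}$ in $C^2$. The argument for (10), together with (11), gives $|H(q)|\ge c\eta\Delta$. By (12), with probability $1-o(1)$ the first coordinate under $\nu_{p,q}$ has the sign of $H(q)$ and modulus above $1$.

Now suppose $\bigl||z|-\sqrt d\bigr|\le\eta\Delta$, which has probability $1-o(1)$. We claim that on the pair $(p,q)$, every iterate is within distance $1$ of $b_jz$.

Assume this up to step $j$. The radius $R_{t_j}(b_jz_*)$ is at distance at least $\Delta$ from the radial support of $\Phi$, which lies in $[0,\sqrt d]$. Passing from $b_jz_*$ to $x^{(j)}$ multiplies this radius by a factor within $1\pm\eta\Delta/\sqrt d$, and then changes it by at most $1$. So $R_{t_j}(x^{(j)})$ is still at distance at least $\Delta/2$ from the support.

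By (6) and part 3 of Lemma C.1, the answer at $x^{(j)}$ differs from the Gaussian answer by at most
$$C\Delta e^{-\Delta^2/128}+e^{-cd}\le1/\Lambda .$$
Here we used that $\Delta^2$ and $d$ are both large multiples of $\log(d\Lambda)$. The solver is linear on Gaussians, so stability proves the claim at step $j+1$.

Thus, with probability $1-o(1)$, the output's first coordinate is within $1$ of the symmetric variable $b_Nz_1$. The total-variation error is at least $1/2-o(1)$. ∎

## E Proofs of the Upper Bounds

**Lemma E.1 (Regularity of the drift).** Let $\mu\in\mathsf P_\kappa$, $v=v^\mu$ and $D=|x|+\sqrt d$. For all $t$, $x$ and $\chi\in\mathbb R^d$,
$$\|\nabla v\|\le C,\qquad\|\partial_\chi\nabla v\|_F\le C|\chi|,\qquad|v|+|\partial_tv|+\|\partial_t\nabla v\|_F\le CD .$$

*Proof.* Write $\mu\propto\gamma e^{-U}$, so that $0\preceq\nabla^2U\preceq\kappa I$. Let $t<\pi/2$. The posterior is the law of $y=\beta x+\alpha Z$, where $Z$ has potential $\mathcal W(Z)=|Z|^2/2+U(\beta x+\alpha Z)$. Tweedie's formula gives
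$$v=\mathbb EZ,\qquad\nabla v=\frac\beta\alpha(\operatorname{Cov}Z-I).$$
The Brascamp–Lieb and Cramér–Rao inequalities give $(1+\kappa\alpha^2)^{-1}I\preceq\operatorname{Cov}Z\preceq I$. Hence $\|\nabla v\|\le\kappa\alpha$.

The field $v$ has mean zero under $\mu_t$, and $\nabla U$ has mean zero under $\mu$. Therefore
$$|v|\le\kappa\alpha D,\qquad|\nabla U(y)|\le\kappa(|y|+\sqrt d),\qquad\mathbb E|Z|^2\le CD^2.$$

Put $\bar Z=Z-\mathbb EZ$. If a change of parameter moves $\mathcal W$ at rate $F$, then $\mathbb EZ$ moves at rate $-\operatorname{Cov}(Z,F)$, and $\operatorname{Cov}Z$ moves at rate $-\operatorname{Cov}(\bar Z\bar Z^\top,F)$. For symmetric $A$, the Poincaré inequality gives $\operatorname{Var}(\bar Z^\top A\bar Z)\le4\|A\|_F^2$. Consequently,
$$|\operatorname{Cov}(Z,F)|\le\|\nabla F\|_{L^2},\qquad\|\operatorname{Cov}(\bar Z\bar Z^\top,F)\|_F\le2\|\nabla F\|_{L^2}. \tag{13}$$

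Moving $x$ in the direction $\chi$ gives $F=\beta\chi\cdot\nabla U(y)$, for which $|\nabla_ZF|\le\kappa\alpha|\chi|$. This proves the second bound.

Moving $t$ gives $F=(\alpha x-\beta Z)\cdot\nabla U(y)$. Put $b=\mathbb E\nabla U(y)$, so that $|b|\le CD$, and let $\tilde F=F+\beta b\cdot\nabla\mathcal W$. Then
$$\nabla_Z\tilde F=\alpha\nabla^2U(y)(\alpha x-\beta Z)-\beta(\nabla U(y)-b)+\alpha^2\beta\,\nabla^2U(y)\,b .$$
By Poincaré, $\mathbb E|\nabla U(y)-b|^2\le\kappa^2\alpha^2d$. So $\|\nabla\tilde F\|_{L^2}\le C\alpha D$.

Integration by parts gives $\operatorname{Cov}(Z,b\cdot\nabla\mathcal W)=b$ and $\operatorname{Cov}(\bar Z\bar Z^\top,b\cdot\nabla\mathcal W)=0$. Applying (13) to $\tilde F$ therefore yields $|\partial_tv|\le CD$ and $\|\partial_t\operatorname{Cov}Z\|_F\le C\alpha D$. Finally,
$$\partial_t\nabla v=\alpha^{-2}(\operatorname{Cov}Z-I)+\frac\beta\alpha\,\partial_t\operatorname{Cov}Z,$$
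which proves the last bound. The resulting Lipschitz estimates extend to $t=\pi/2$ by continuity. ∎

The guided drift $f$ satisfies the same bounds.

*Proof of Theorem 3.1, part 2.* We bound the error of the map and of its Jacobian, and then pass to the laws.

**Pathwise error.** Fix $z$ and put $D=|z|+\sqrt d$. Consider the state $\mathbf Y=(x,J)$, where $J=\partial x/\partial z$, with norm $(|x|^2+\|J\|_F^2)^{1/2}$. It follows the field
$$\mathbf F_t(x,J)=\bigl(f_t(x),\ \nabla f_t(x)J\bigr).$$
Differentiating (2) in $z$ gives the same scheme for $\mathbf F$.

All exact, numerical and intermediate states satisfy $|x|\le CD$ and $\|J\|\le C$. By Lemma E.1, on this set $\mathbf F$ is bounded by $CD$, is $C$-Lipschitz in $\mathbf Y$, and is $CD$-Lipschitz in $t$. So the quadrature errors
$$\zeta_j=h\,\mathbf F_{t_j+\tau_jh}(\mathbf Y_{t_j+\tau_jh})-\int_{t_j}^{t_{j+1}}\mathbf F_t(\mathbf Y_t)\,dt$$
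are independent and centered, with norm at most $CDh^2$.

Let $E_j$ be the error after $j$ steps. The inner point of (2) is within $C\|E_j\|+CDh^2$ of $\mathbf Y_{t_j+\tau_jh}$. Hence
$$\|E_k\|\le\Bigl\|\sum_{j<k}\zeta_j\Bigr\|+Ch\sum_{j<k}\|E_j\|+CDh^2 .$$
Take $L^2$ norms and apply the discrete Gronwall inequality. Writing $\hat T$ for the numerical map,
$$\mathbb E_\tau\bigl[|\hat T(z)-T(z)|^2+\|\nabla\hat T(z)-\nabla T(z)\|_F^2\bigr]\le CD^2/n^3. \tag{14}$$

**From maps to laws.** Fix the $\tau_j$. For $n\ge C$, both $T$ and $\hat T$ are orientation-preserving, $C$-bi-Lipschitz diffeomorphisms. Put $e=T^{-1}\circ\hat T-\mathrm{id}$.

Gronwall's inequality for $\mathbf F$ shows that $\nabla T$ is $C$-Lipschitz in Frobenius norm. Since
$$\nabla e=\nabla T(z+e)^{-1}\bigl(\nabla\hat T(z)-\nabla T(z+e)\bigr),$$
the quantity $|e|^2+\|\nabla e\|_F^2$ is at most $C$ times the integrand in (14).

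A change of variables and Gaussian integration by parts give
$$\mathrm{KL}(\hat T_\#\gamma\,\|\,T_\#\gamma)=\mathbb E_\gamma\bigl[\tfrac12|e|^2+\operatorname{tr}\nabla e-\log\det(I+\nabla e)\bigr].$$
The matrix $Q=(I+\nabla e)^\top(I+\nabla e)$ has spectrum in $[c,C]$. Therefore $\log\det Q\ge\operatorname{tr}(Q-I)-C\|Q-I\|_F^2$. This bounds the last two terms together by $C\|\nabla e\|_F^2$.

Average over the $\tau_j$ and use convexity of KL. By (14), we obtain $\mathrm{KL}(\hat\nu\,\|\,\nu_{p,q})\le Cd/n^3$. Pinsker's inequality gives the query bound. ∎

*Proof of the upper bound in Theorem 3.2.* With $\tau_j=0$, use $\|\sum_j\zeta_j\|\le CDh$ in the argument above. This replaces $n^{-3}$ by $n^{-2}$. Unit errors in the answers move the iterates by at most $C\sum_{1\le j<n}h\cot(jh)\le C\log n$. ∎

*Proof of the upper bounds in Theorem 4.1.* Take $p=q$. The first term of each minimum follows from (14) with Chebyshev's inequality, or from its Euler version. For $\varepsilon>1$ this is all that is needed.

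For $\varepsilon\le1$ we use the width, Lipschitz and collocation theorems of Becker et al. (2026). For fixed $\kappa$, $|z|\le\sqrt d$ and $\tilde\sigma^2\le1/2$, they give a deterministic algorithm that computes the trajectory at the time where $\alpha=\tilde\sigma$. It achieves error $\zeta\le1$ with
$$O\Bigl(\sqrt d\,\log\frac4{\tilde\sigma}\,\log^2\frac d{\tilde\sigma\zeta}\Bigr)$$
queries. By Lemma E.1, the rest of the trajectory has length at most $C\tilde\sigma\sqrt d$. Take $\zeta=\varepsilon/2$ and $\tilde\sigma=c\varepsilon/\sqrt d$. ∎

## F The Holomorphic Width

*Proof of Theorem 4.2.* Suppose a schedule makes all the trajectories holomorphic on $|\operatorname{Im}s|<\omega$. Put $b(s)=(1-\tilde\sigma^2)\beta_s^2$.

**Gaussian targets control the schedule.** For precision $\lambda'\in(1,\kappa]$, the trajectory is $\sqrt{1-(1-1/\lambda')b(s)}\,z$. So $b$ extends holomorphically to the strip, and $1-(1-1/\lambda')b$ is a square there.

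A square has no simple zero. Since $b$ is an open map with isolated critical points, it must omit the ray $[\kappa/(\kappa-1),\infty)$.

By the mean value theorem, some $s_0\in(0,1)$ has $b(s_0)\in[\frac14,\frac12]$ and $b'(s_0)\ge\frac14$. By the Schwarz–Pick lemma for the slit plane, $b$ stays within any prescribed small distance of $b(s_0)$ on a disc $\mathbb D$ of radius $c\omega$ about $s_0$.

**An oscillating target.** Let $\lambda=(1+\kappa)/2$ and take $\mu\propto\gamma_\lambda(y)(1+a\cos y_1)$. Choose $a\in(0,\frac14]$ small enough that $\mu\in\mathsf P_\kappa$. Put
$$\sigma^2=1-(1-1/\lambda)b,\qquad k=\frac{\sqrt b}{\lambda\sigma},\qquad A(k)=a\,e^{(k^2-1/\lambda)/2}.$$
These functions are holomorphic and nonzero on $\mathbb D$, with $|A|\le\frac12$ there and $\dot k(s_0)\ge c$.

Start the flow at $ze_1$ with $z\in[B-1,B]$, and let $\xi_s$ be its first coordinate divided by $\sigma$. With $\phi$ the standard normal density, the marginal density of this rescaled coordinate is $\phi(\xi)(1+A\cos k\xi)$, up to a factor independent of $s$. The one-dimensional flow preserves quantiles, so
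$$\int_0^{\xi_s}\phi(x)\bigl(1+A\cos kx\bigr)\,dx=(1+A(0))\int_0^z\phi(x)\,dx. \tag{15}$$
This identity persists on $\mathbb D$ by analytic continuation. Differentiating it gives
$$(1+A\cos k\xi)\,\dot\xi=-\dot k\,A\sin k\xi. \tag{16}$$
On $(0,1]$, the function $k$ increases and stays in $[0,1]$. So (16) gives $|\dot\xi|\le\dot k$ and $|\xi-z|\le1$. Hence
$$\frac{d(k\xi)}{ds}(s_0)\ge c(B-3). \tag{17}$$

**An omitted value.** Suppose $1+A\cos k\xi$ vanishes at some $s\in\mathbb D$. Then $|\cos k\xi|>1$, so $\sin k\xi\ne0$, and (16) forces $\dot k(s)=0$.

There are countably many such $s$. Each allows countably many values of $\xi_s$, and each value determines $z$ through (15). We may therefore choose $z$ so that $1+A\cos k\xi$ has no zero in $\mathbb D$.

Let $\zeta_0=(\sqrt{1-A^2}-1)/A$, which solves $1+\frac A2(\zeta_0+\zeta_0^{-1})=0$. Then $\zeta=e^{ik\xi}/\zeta_0$ is holomorphic on $\mathbb D$ and omits $0$ and $1$. Also $c\le|\zeta(s_0)|\le C$.

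By Landau's theorem, a holomorphic function on a disc of radius $R$ that omits $0$ and $1$ has derivative at most $C/R$ at the center. The constant depends only on an upper bound for its modulus there. Thus $|\dot\zeta(s_0)|\le C/\omega$.

Since $\zeta_0$ is real on the real axis, $\operatorname{Im}(\dot\zeta/\zeta)=d(k\xi)/ds$ at $s_0$. With (17), this gives $B-3\le C/\omega$, and hence $\omega\le C/B$. ∎
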